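# THE FOCK-BUILD COMPLEXITY OF LEARNING KOHN–SHAM HAMILTONIANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Hamiltonian model can be trained on a few self-consistent field (SCF) iterations applied to its own predictions. In experiments this takes fewer Fock builds than computing converged labels. However, it has not been known how large the saving can be, or whether a better fixed dataset could match it. We determine the minimax number of Fock builds needed to learn the Hamiltonian across geometries, as a function of the accuracy, the HOMO–LUMO gap, the model complexity, and the number of times the model is refreshed. The result covers nonlinear SCF maps with smooth convex energies and models that are affine in their parameters. It is sharp up to a constant without a gap assumption, and up to one logarithm with one. Suppose that the density and the Hamiltonian are equally hard to represent, and let $\kappa$ be the SCF condition number. Every fixed dataset then costs order $\kappa^{1/2}$ builds per required label. One refresh lowers this to $\kappa^{1/6}$, and order $\kappa^{1/4}$ refreshes are necessary and sufficient to make it constant. Without a gap, error $\varepsilon$ costs $\Theta(\varepsilon^{-3})$ builds with a fixed dataset and $\Theta(\varepsilon^{-2})$ on-policy. A distillation method with a density head attains these rates, and the lower bounds hold for all randomized procedures. On-policy training can thus remove the conditioning of the SCF problem from the cost of learning.

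## 1 INTRODUCTION

Kohn–Sham density functional theory (DFT) determines the Hamiltonian of a molecule through a fixed-point equation (Kohn & Sham, 1965). Solving it takes a sequence of Fock builds, which grows longer as the HOMO–LUMO gap closes (Cancès et al., 2021). A supervised Hamiltonian model pays for one such sequence at every training geometry.

Label-free methods try to share this work between geometries. Self-consistency training differentiates the SCF residual (Zhang et al., 2024). On-policy self-distillation (OPSD; Anonymous, 2027) lets the solver correct the predictions of a frozen actor, fits the corrections, and refreshes the actor. In one transfer study, it matches supervised fine-tuning with at least 7.7 times fewer builds. Both works attribute their savings to amortization of the solver. The theory of OPSD treats a linearized map at fixed inputs and compares matrix with scalar feedback at a single geometry. It leaves out generalization across molecules, and its convergence rate deteriorates with the conditioning of the SCF problem.

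In this paper we ask how many Fock builds it takes to learn a Hamiltonian, by any method. We group procedures by their number $r$ of *rounds*, where information passes between geometries only at the end of a round. Converged labels, loosely converged labels, and recorded SCF trajectories all have $r=1$. Each actor refresh adds a round.

Theorem 1 gives the answer for every $r$. Let $n$ be the order of the number of converged labels that supervised learning needs, and write the optimal number of builds as $n\,b_r$. Table 1 shows $b_r$ when the density and the Hamiltonian are equally hard to represent.

Table 1: **Optimal Fock builds per required label.** Entries are sharp up to constants in the first row and up to a logarithm in the second.

| | Fixed dataset | One refresh | $r\ge2$ rounds | Rounds for $b_r=O(1)$ |
|---|---|---|---|---|
| No gap assumed | $\sqrt n$ | $\sqrt n$ | $1+\sqrt n/r$ | $\sqrt n$ |
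| Condition number $\kappa\le n$ | $\kappa^{1/2}$ | $\kappa^{1/6}$ | $1+\kappa^{1/6}/r^{2/3}$ | $\kappa^{1/4}$ |

With enough rounds, learning costs a constant multiple of what it would cost if every SCF calculation converged in one step. No fixed dataset achieves this. The gain requires a learnable density: if only the Hamiltonian is assumed learnable, rounds save at most a logarithm (Corollary 1). The upper bound comes from a variant of OPSD (§3). It tolerates misspecified models and extends to some nonconvex functionals and to arbitrary finite families of networks (§4). Appendix B discusses earlier work and the sources of our tools.

## 2 PRELIMINARIES

This section defines the electronic problem, the model, and the cost. Appendix A lists the notation. Throughout, $c$ and $C$ are positive absolute constants.

**Kohn–Sham DFT.** Geometries $M$ are drawn from a distribution $\mathcal P$. We work in an orthonormalized basis, whose size $B$ may depend on $M$, with the Frobenius inner product and norm. The density matrices of one spin form the convex set
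$$\mathcal D=\{P\in\mathrm{Sym}(B):0\preceq P\preceq I,\ \operatorname{Tr}P=n_{\rm occ}\}.$$
The projection $\Pi$ onto $\mathcal D$ costs one diagonalization. Let $E=E_M$ be the energy per spin, so that $F=\nabla E$ is the Fock matrix. A *Fock build* returns $E(P)$ and $F(P)$ at one matrix $P$.

We assume that $E$ is convex on $\mathrm{Sym}(B)$ and that $F$ is $L$-Lipschitz. Reduced Hartree–Fock theory (Solovej, 1991) is the standard example, and Proposition 1 relaxes convexity. A ground state $P^\star$ minimizes $E$ on $\mathcal D$, with value $E^\star$. Equivalently, it minimizes $\langle H^\star,\cdot\rangle$ on $\mathcal D$ for $H^\star=F(P^\star)$, which is the SCF equation with aufbau filling. The gap of $H^\star$ is at least $\delta\in[0,L]$, and $\kappa=L/\delta$. The case $\delta=0$, $\kappa=\infty$ permits degenerate levels and fractional occupations. Even then $H^\star$ is unique (Lemma 1).

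**Hamiltonian and density prediction.** As in the analysis of OPSD, the model is affine in its parameters. Pretrained predictions $H_0(M)$ and $P_0(M)$ are given, together with linear maps $\Psi_M:\Theta\to\mathrm{Sym}(B)$ of norm at most one. Here $\Theta$ is any Hilbert space, and $\Psi_M$ may be an equivariant readout or a network Jacobian. An instance is *admissible* if, in addition to the assumptions above,
$$H^\star=H_0+\Psi_M\theta_H,\qquad P^\star=P_0+\Psi_M\theta_P,\qquad \|\theta_H\|\le R_H,\quad\|\theta_P\|\le R_P \tag{1}$$
for all $M$ and some unknown $\theta_H,\theta_P$. The error of a predictor $\hat H$ is
$$\operatorname{err}(\hat H)=\big(\mathbb E\|\hat H(M)-H^\star(M)\|^2\big)^{1/2},$$
averaged over training and a fresh geometry. By the Hoffman–Wielandt inequality, it also bounds the root-mean-square Euclidean error of the vector of orbital energies.

**Rounds and cost.** A procedure knows $\mathcal P,\Psi,H_0,P_0,L,\delta,R_H,R_P$ and accesses the energies only through Fock builds. All other computation is free. In each round it starts *jobs* at geometries of its choice. A job makes adaptive builds at its own geometry and decides when to stop. It sees its own answers, shared randomness, and all answers from earlier rounds. Geometries may be revisited. After the last round, the procedure outputs any predictor that makes no further builds.

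**Definition 1** (Fock-build complexity)**.** $N(\varepsilon,r)$ is the least $N$ such that some randomized $r$-round procedure makes at most $N$ builds and has error at most $\varepsilon$ on every admissible instance.

## 3 ON-POLICY DISTILLATION WITH A DENSITY HEAD

A density with small energy error gives an accurate Fock matrix, however small the gap (Lemma 1). We therefore distill the solver into a density head, which only has to come close to some density of low energy. A short solver run from this head then supplies Hamiltonian labels.

### 3.1 PROXIMAL SCF TARGETS

Given a predicted density $Q$, which need not lie in $\mathcal D$, the teacher works on
$$\min_{P\in\mathcal D}\ E(P)+\tfrac\lambda2\|P-Q\|^2. \tag{2}$$
An *epoch* of length $b$ starts from $X=Z\in\mathcal D$. For $i=0,\dots,b-1$ and $\tau=2/(i+2)$, it performs
$$Y\leftarrow(1-\tau)X+\tau Z,\qquad Z\leftarrow\Pi\Big(\frac{\tau LZ+\lambda Q-F(Y)}{\tau L+\lambda}\Big),\qquad X\leftarrow(1-\tau)X+\tau Z, \tag{3}$$
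and then returns $X$. Each step is one Fock build and one diagonalization of a level-shifted Fock matrix.

Set $\lambda=64L/b^2$ and $P^{(0)}=\Pi(Q)$, and let $P^{(j)}$ be the result of $j$ consecutive epochs. Draw $J\ge1$ with $\Pr[J\ge j]=2^{1-j}$. The targets are
$$P^+=P^{(1)}+\sum_{j=2}^J2^{j-1}\big(P^{(j)}-P^{(j-1)}\big),\qquad H^+=F(P^{(1)}). \tag{4}$$
The first is unbiased for the minimizer of (2) and costs $2b$ builds on average. The second costs $b+1$ builds.

### 3.2 TRAINING AND ACTOR REFRESH

Given pairs $(M_i,Y_i)$ for $i=1,\dots,m$, the routine $\mathrm{Fit}$ starts at $\theta_0=0$, sets $\theta_i=\theta_{i-1}-\Psi_{M_i}^*(\Psi_{M_i}\theta_{i-1}-Y_i)$, and returns the average of $\theta_0,\dots,\theta_{m-1}$. Algorithm 1 combines it with accelerated regression on the targets $P^+$. The preconditioner $\Gamma=\mathbb E[\Psi_M^*\Psi_M]+I/n_0$ depends only on unlabeled geometries. No step differentiates through the solver.

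> **Algorithm 1** Distillation in $r$ rounds
>
> **Require:** positive integers $b$ and $n_0\le n_1$, with $n_0=1$ if $r=1$ or $\delta=0$.
>
> **Seed.** Set $\theta\leftarrow0$. If $n_0>1$, draw $n_0$ geometries. At each, run $\lceil\log_{16}n_0\rceil$ epochs of length $\lceil8\sqrt\kappa\rceil$ from $\Pi(P_0)$ with $\lambda=0$, obtaining $\tilde P$. Set $\theta\leftarrow\mathrm{Fit}(\tilde P-P_0)$.
>
> **Distill** (if $r\ge3$). Set $q=\min\{r-2,n_1\}$, $m=\lceil n_1/q\rceil$, $\beta=(1+4qn_0/m)^{-1}$, and $z\leftarrow\theta$. For $j=1,\dots,q$:
> 1. *Actor.* $\theta^{\rm act}\leftarrow((j-1)\theta+4z)/(j+3)$.
> 2. *Solver.* At $m$ fresh geometries, compute $P^+$ from $Q=P_0+\Psi_M\theta^{\rm act}$.
> 3. *Learner.* Let $\hat g$ be the mean of $\Gamma^{-1}\Psi_M^*(Q-P^+)$. Set $\theta\leftarrow\theta^{\rm act}-\beta\hat g$ and $z\leftarrow z-\beta j\hat g/4$.
>
> **Read out.** At $n_1$ fresh geometries, compute $H^+$ from $Q=P_0+\Psi_M\theta$.
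>
> **return** $\hat H=H_0+\Psi\,\mathrm{Fit}(H^+-H_0)$.

## 4 THEORETICAL GUARANTEES

We first state the optimal cost, and then the guarantee that attains it. All proofs are in Appendix C. Define
$$n=(R_H/\varepsilon)^2,\qquad \zeta=LR_P/R_H .$$
Order $n$ converged labels are necessary and sufficient for error $\varepsilon$. The dimensionless ratio $\zeta>0$ compares the complexity of the density with that of the Hamiltonian. Put
$$b_1(\kappa)=1+\min\{\sqrt\kappa,\ \zeta\sqrt n\},$$
$$b_r(\kappa)=1+\min\Big\{\sqrt\kappa,\ \ \zeta+\frac{\zeta\sqrt n}{r},\ \ \zeta+\Big(\frac\zeta r\Big)^{2/3}\kappa^{1/6}\Big\}\qquad(r\ge2).$$

**Theorem 1** (Fock-build complexity of Hamiltonian learning)**.** *Let $\varepsilon\le R_H/12$ and $\ell=\log(n+\zeta)$. For all $r\ge1$ and $\kappa\in[1,\infty]$,*
$$c\,n\,b_r(\kappa)\ \le\ N(\varepsilon,r)\ \le\ C\,n\,b_r(\ell^2\kappa).$$
*In particular, when no gap is assumed,*
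$$N(\varepsilon,r)=\Theta\Big(\frac{R_H^2}{\varepsilon^2}+\frac{LR_HR_P}{\varepsilon^2}+\frac{LR_H^2R_P}{r\,\varepsilon^3}\Big).$$

The three terms pay for learning the Hamiltonian, for learning the density, and for using a stale actor. None depends on the basis size. The three entries of the minimum in $b_r$ correspond to converging every label, distilling from the start, and converging a small seed set before distilling. Theorem 1 says that one of these strategies is always nearly optimal.

The main difficulty is the lower bound. A procedure can afford to solve some geometries completely and pass the solutions to the rest, and (1) guarantees that this helps. We construct groups of geometries with a common ground state, in which each geometry hides one bit of its Hamiltonian. There are three ways to read a bit: solve a chain private to that geometry, solve a longer chain common to the group, or assemble the ground state from answers at different geometries. The last way advances by only one stage per round.

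The upper bound does not need (1) to hold exactly. For any $\theta_H,\theta_P$ with the stated norms, let $e_H$ and $e_P$ be the root-mean-square defects in the two equations of (1).

**Theorem 2** (Error of Algorithm 1)**.** *From any pretrained predictions, Algorithm 1 uses at most $r$ rounds and achieves*
$$\operatorname{err}(\hat H)\le2e_H+\frac{R_H}{\sqrt{n_1}}+\frac{CL}{b}\Big(e_P+\frac{R_P}{\sqrt{n_1}}+\frac{R_P}{r\sqrt{n_0}}\Big). \tag{5}$$
*Its expected number of builds is at most $6bn_1$, plus $Cn_0\sqrt\kappa\log n_0$ if $n_0>1$.*

The gap does not appear in (5), and a poor density head can be offset by longer corrections. Some assumption on the density is nevertheless needed for any amortization.

**Corollary 1** (No amortization without a learnable density)**.** *Replace the density equation in (1) by its consequence $\|P^\star-P_0\|\le R_P$. Then $c\,n\,b_1(\kappa)\le N(\varepsilon,r)\le C\,n\,b_1(\ell^2\kappa)$ for every $r$.*

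The next result relaxes the assumptions on the energy and the model.

**Proposition 1** (Nonconvex energies and nonlinear models)**.**

*(i) Suppose a known symmetric $W(M)$ with $\|W\|_2\le w$ makes $\tilde E(P)=E(P)+\operatorname{Tr}[W(P^2-P)]$ convex with $L$-Lipschitz gradient. Suppose also that $P^\star$ is the aufbau projector of $\nabla\tilde E(P^\star)$, with gap at least $\tilde\delta\in(0,L]$. Run (3) with $\nabla\tilde E$, and keep $F$ in (4). Then Theorem 2 holds with $\kappa=L/\tilde\delta$ and with the last term of (5) multiplied by $1+2w/\sqrt{L\tilde\delta}$.*

*(ii) Let $\mathcal F_H,\mathcal F_P$ be finite families of arbitrary predictors, with pointwise diameters at most $\Delta_H,\Delta_P$ and best errors $e_H,e_P$. Set $R_H^2=\Delta_H^2\log|\mathcal F_H|$ and $R_P^2=\Delta_P^2\log|\mathcal F_P|$. An ensemble trained in $n_1+1$ rounds with at most $4bn_1$ expected builds has error at most $C[e_H+R_H/\sqrt{n_1}+(L/b)(e_P+R_P/\sqrt{n_1})]$.*

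For example, suppose the Hessian of $E$ lies in $[-\nu,L-\nu]$, with $0<\nu\le L$, and the gap is at least $2\nu$. Then (i) applies with $W=\nu I/2$ and a factor of at most 2. Up to a factor of two, this is a global version of the gap condition for stability in Appendix C.6 of Anonymous (2027).

## 5 CONCLUSION

We determined how many Fock builds are needed to learn a Kohn–Sham Hamiltonian in a given number of rounds. On-policy training is polynomially cheaper than every fixed dataset, and the saving is governed by the complexity of the density.

The results have three limits. The global assumptions on the energy have not been verified for production functionals such as B3LYP. The lower bounds are black-box bounds, and their hard energies do not come from Coulomb integrals. Algorithm 1 also differs from the implemented OPSD and has not been tested on molecules. The theory suggests testing a density head trained on proximal corrections with frequent actor refreshes.

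## REFERENCES

Anonymous. On-Policy Self-Distillation for Learning Kohn–Sham Hamiltonians. Under review at *ICLR*, 2027.

Y. Arjevani and O. Shamir. Communication Complexity of Distributed Convex Learning and Optimization. *NeurIPS*, 2015.

H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Stochastic Bias-Reduced Gradient Methods. *NeurIPS*, 2021.

A. Auslender and M. Teboulle. Interior Gradient and Proximal Methods for Convex and Conic Optimization. *SIAM Journal on Optimization*, 16(3), 2006.

E. Cancès, G. Kemlin, and A. Levitt. Convergence Analysis of Direct Minimization and Self-Consistent Iterations. *SIAM Journal on Matrix Analysis and Applications*, 42(1), 2021.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower Bounds for Finding Stationary Points I. *Mathematical Programming*, 184, 2020.

N. Cesa-Bianchi, P. Long, and M. Warmuth. Worst-Case Quadratic Loss Bounds for Prediction Using Linear Functions and Gradient Descent. *IEEE Transactions on Neural Networks*, 7(3), 1996.

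N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

E. Eberhard, V. Kotsev, T. Güthle, and S. Günnemann. Transferable SCF-Acceleration through Solver-Aligned Initialization Learning. *arXiv:2604.21657*, 2026.

F. Hanzely, S. Hanzely, S. Horváth, and P. Richtárik. Lower Bounds and Optimal Algorithms for Personalized Federated Learning. *arXiv:2010.02372*, 2020.

W. Kohn and L. J. Sham. Self-Consistent Equations including Exchange and Correlation Effects. *Physical Review*, 140(4A), 1965.

Y. Lou, X. Yue, X. Wei, T. Deng, and L. Zhu. A Fixed-Point Neural Operator for Size- and Functional-Transferable Hamiltonian Prediction. *arXiv:2606.14498*, 2026.

J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93, 1965.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

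K. Nguyen, P. Ellinas, A. Bhagavathula, and P. Donti. Cheap Thrills: Effective Amortized Optimization Using Inexpensive Labels. *arXiv:2603.05495*, 2026.

S. Pan, A. Castellano, Z. Shen, and E. Mallada. Memory–Computation Tradeoffs in Semi Amortized Parametric Optimization. *arXiv:2607.20769*, 2026.

C.-H. Rhee and P. Glynn. Unbiased Estimation with Square Root Convergence for SDE Models. *Operations Research*, 63(5), 2015.

R. Sambharya, G. Hall, B. Amos, and B. Stellato. Learning to Warm-Start Fixed-Point Optimization Algorithms. *arXiv:2309.07835*, 2023.

J. P. Solovej. Proof of the Ionization Conjecture in a Reduced Hartree–Fock Model. *Inventiones Mathematicae*, 104, 1991.

N. Srebro, K. Sridharan, and A. Tewari. Smoothness, Low Noise and Fast Rates. *NeurIPS*, 2010.

V. Sriraman, P. Liu, D. Hsu, and A. Block. Behavior Cloning is Not All You Need: The Optimality of On-Policy Distillation for Noisy Expert Feedback. *arXiv:2606.30923*, 2026.

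P. Tseng. On Accelerated Proximal Gradient Methods for Convex-Concave Optimization. Manuscript, 2008.

L. Viano, A. Moulin, A. Huang, V. Cevher, P. Amortila, and D. Foster. When Does On-Policy Interaction Help? Representational Tradeoffs in Value-Based Imitation Learning. *arXiv:2607.29617*, 2026.

B. Woodworth and N. Srebro. Tight Complexity Bounds for Optimizing Composite Objectives. *NeurIPS*, 2016.

B. Woodworth and N. Srebro. An Even More Optimal Stochastic Optimization Algorithm: Minibatching and Interpolation Learning. *arXiv:2106.02720*, 2021.

H. Zhang, C. Liu, Z. Wang, X. Wei, S. Liu, N. Zheng, B. Shao, and T.-Y. Liu. Self-Consistency Training for Density-Functional-Theory Hamiltonian Prediction. *arXiv:2403.09560*, 2024.

# APPENDIX

## A NOTATION

| Symbol | Meaning | Defined |
|---|---|---|
| $L,\delta,\kappa$ | Lipschitz constant of $F$; gap bound; $L/\delta$ | §2 |
| $\Psi_M,R_H,R_P$ | Feature map; parameter norms of the two heads | §2 |
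| $r,N(\varepsilon,r)$ | Rounds; optimal number of builds | §2 |
| $b,P^+,H^+$ | Epoch length; density and Hamiltonian targets | §3.1 |
| $n_0,n_1,\Gamma$ | Seed and readout sample sizes; preconditioner | §3.2 |
| $n,\zeta,b_r$ | Required labels; complexity ratio; builds per label | §4 |

Appendices C.3–C.6 share their own auxiliary symbols, which are independent of those in Algorithm 1.

## B RELATED WORK

**Training with the SCF equations.** The closest work is OPSD (Anonymous, 2027), from which we take the actor–solver–learner loop and the Fock build as the unit of cost. Zhang et al. (2024) proposed the amortization view and measured its benefit. Eberhard et al. (2026) train initial guesses without labels. Lou et al. (2026) learn from recorded trajectories and add density supervision. To our knowledge, there was no earlier lower bound on the builds needed to learn across geometries, and no proof that on-policy corrections beat every fixed dataset.

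**Amortized optimization.** Sambharya et al. (2023) prove generalization bounds for learned warm starts. Pan et al. (2026) bound the number of stored exact solutions needed by a nearest-neighbor warm start followed by gradient descent. They do not count the solver calls that produce those solutions. Nguyen et al. (2026) study supervised seeding followed by self-supervision. Benefits of on-policy feedback have also been proved in imitation learning (Sriraman et al., 2026; Viano et al., 2026). In our problem the input distribution is fixed, and the benefit comes from the cost of running the teacher.

**Optimization tools.** Our upper bound combines known components. The epoch (3) is due to Auslender & Teboulle (2006) and Tseng (2008). Random truncation follows Rhee & Glynn (2015), and Asi et al. (2021) applied it to proximal points. Lemma 3 is the Widrow–Hoff argument (Cesa-Bianchi et al., 1996). Lemma 4 is a version of the minibatch rate of Woodworth & Srebro (2021), and Proposition 1(ii) uses the self-bounding argument of Srebro et al. (2010).

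The lower bound builds on chain functions (Nesterov, 2004) with random frames and flat regions (Woodworth & Srebro, 2016; Carmon et al., 2020). Communication lower bounds split one chain between machines (Arjevani & Shamir, 2015; Hanzely et al., 2020). Such a split does not suffice here, because a learner may solve each geometry separately without finding a common minimizer. The staged chains of Appendix C.3 and the certificate of Lemma 5 address this.

## C THEORY AND PROOFS

### C.1 THE TEACHER AND THE LEARNER

**Lemma 1** (Energy controls the Hamiltonian)**.** *For $P\in\mathcal D$,*
$$\|F(P)-H^\star\|^2\le2L(E(P)-E^\star),\qquad \tfrac\delta2\|P-P^\star\|^2\le E(P)-E^\star .$$

*Proof.* Convexity and smoothness give $\|F(P)-H^\star\|^2\le2L(E(P)-E^\star-\langle H^\star,P-P^\star\rangle)$ (Nesterov, 2004, Theorem 2.1.5). The inner product is nonnegative by optimality.

If $\delta>0$, then $P^\star$ is the occupied projector. Relative to it, $P$ moves occupation $\mu=n_{\rm occ}-\langle P^\star,P\rangle$ across the gap, so $E(P)-E^\star\ge\langle H^\star,P-P^\star\rangle\ge\delta\mu$. Finally, $\operatorname{Tr}P^2\le n_{\rm occ}$ gives $\|P-P^\star\|^2\le2\mu$. □

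For $\lambda=64L/b^2$, let $p(Q)$ minimize (2) and define
$$g_M(Q)=\min_{P\in\mathcal D}\Big\{\frac{E(P)-E^\star}\lambda+\frac12\|P-Q\|^2\Big\}.$$
This Moreau envelope is convex and has the 1-Lipschitz gradient $Q-p(Q)$ (Moreau, 1965). By definition,
$$\tfrac12\|Q-p(Q)\|^2\le g_M(Q)\le\tfrac12\|Q-P^\star\|^2. \tag{6}$$

**Lemma 2** (Content of the targets)**.** *For every $Q$,*
$$\mathbb E[Q-P^+]=\nabla g_M(Q),\qquad\mathbb E\|Q-P^+\|^2\le4g_M(Q),\qquad\|H^+-H^\star\|^2\le\frac{256L^2}{b^2}\,g_M(Q).$$
*If $\delta>0$, an epoch of length $\lceil8\sqrt\kappa\rceil$ with $\lambda=0$ divides the distance to $P^\star$ by at least 4.*

*Proof.* Let $\Phi$ be the objective of (2) minus its minimum, and $p$ its minimizer. Use smoothness at $Y$, convexity, and the fact that the new $Z$ minimizes $\langle F(Y),P\rangle+\frac\lambda2\|P-Q\|^2+\frac{\tau L}2\|P-Z\|^2$ over $\mathcal D$. This gives
$$\Phi(X_{\rm new})\le(1-\tau)\Phi(X)+\tfrac{\tau^2L}2\big(\|Z-p\|^2-\|Z_{\rm new}-p\|^2\big).$$
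Divide by $\tau^2$ and telescope, using $\tau_0=1$ and $(1-\tau_i)/\tau_i^2\le1/\tau_{i-1}^2$. An epoch started at distance $d$ from $p$ therefore ends with $\Phi\le2Ld^2/b^2$. We have $\Phi\ge\frac\lambda2\|\cdot-p\|^2$, and $\Phi\ge\frac\delta2\|\cdot-p\|^2$ when $\lambda=0$. Both kinds of epoch thus divide the distance by at least 4.

Now let $d=\|Q-p\|$, so that $\|P^{(j)}-p\|\le4^{-j}d$ and $\|P^{(j)}-P^{(j-1)}\|\le5\cdot4^{-j}d$. The series in (4) telescopes in expectation to $p$, and
$$\|P^+-p\|\le\sum_{j\ge2}(2^{j-1}-1)\,5\cdot4^{-j}d=\tfrac56d .$$
Hence $\mathbb E\|Q-P^+\|^2\le2d^2\le4g_M(Q)$. Also $E(P^{(1)})-E^\star\le\lambda g_M(Q)+2Ld^2/b^2\le2\lambda g_M(Q)$, and Lemma 1 gives the bound on $H^+$. □

**Lemma 3** (Fitting inexact labels)**.** *Let $\bar\theta$ be the output of $\mathrm{Fit}$ on $m$ i.i.d. pairs. For any $\theta$, with $e^2=\mathbb E\|Y-\Psi_M\theta\|^2$,*
$$\mathbb E\|\Psi_M(\bar\theta-\theta)\|^2\le\|\theta\|^2/m+e^2,\qquad\mathbb E\|\bar\theta-\theta\|^2\le\|\theta\|^2+me^2 .$$

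*Proof.* Expanding the update and using $\|\Psi_{M_i}\|\le1$ gives
$$\|\theta_i-\theta\|^2+\|\Psi_{M_i}(\theta_{i-1}-\theta)\|^2\le\|\theta_{i-1}-\theta\|^2+\|Y_i-\Psi_{M_i}\theta\|^2 .$$
Sum over $i$, use the independence of $M_i$ and $\theta_{i-1}$, and apply Jensen's inequality. □

**Lemma 4** (Distillation rounds)**.** *On a Hilbert space, let $G\ge0$ be convex with 1-Lipschitz gradient. Suppose the estimate $\hat g$ at each point $y$ is unbiased for $\nabla G(y)$, with variance at most $vG(y)$. Run $q$ distillation updates from $\theta_0$ with $\beta=1/(1+vq)$. Then, for every $\theta$,*
$$\mathbb E\,G(\theta_q)\le2G(\theta)+8\big(q^{-2}+v/q\big)\|\theta_0-\theta\|^2 .$$

*Proof.* Put $a_j=\beta j/4$ and $A_j=\beta j(j+1)/16$, so that $A_j=A_{j-1}+a_j/2$. The actor is $y=(A_{j-1}\theta_{j-1}+a_jz_{j-1})/(A_{j-1}+a_j)$. Write $\nabla=\nabla G(y)$. Conditionally on the past, smoothness, the update of $z$, and convexity give
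$$\begin{aligned}
\mathbb E\,G(\theta_j)&\le(1+\beta^2v/2)\,G(y)-\tfrac\beta2\|\nabla\|^2,\\
\tfrac12\mathbb E\|z_j-\theta\|^2&\le\tfrac12\|z_{j-1}-\theta\|^2+a_j\langle\nabla,\theta-z_{j-1}\rangle+\tfrac{a_j^2}2\big(\|\nabla\|^2+vG(y)\big),\\
a_j\langle\nabla,\theta-z_{j-1}\rangle&\le A_{j-1}G(\theta_{j-1})+a_jG(\theta)-(A_{j-1}+a_j)G(y).
\end{aligned}$$
Multiply the first line by $A_j$ and add the other two. The coefficient of $\|\nabla\|^2$ is $(a_j^2-\beta A_j)/2\le0$. The coefficient of $G(y)$ is
$$-\tfrac{a_j}2+\tfrac v2(A_j\beta^2+a_j^2)\le\tfrac{a_j}2(v\beta q-1)\le0 .$$
So $A_jG(\theta_j)+\frac12\|z_j-\theta\|^2$ grows in expectation by at most $a_jG(\theta)$. Sum over $j$, use $\sum_ja_j=2A_q$, and divide by $A_q$. □

### C.2 THE UPPER BOUNDS

*Proof of Theorem 2.* Let $G(\theta)=\mathbb E_M\,g_M(P_0+\Psi_M\theta)$ and $\|\theta\|_\Gamma^2=\mathbb E\|\Psi_M\theta\|^2+\|\theta\|^2/n_0$. In this norm $G$ is convex with 1-Lipschitz gradient. By (6), $G(\theta_P)\le e_P^2/2$.

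*(a) Seed.* By Lemma 2, $\|\tilde P-P^\star\|\le\|P_0-P^\star\|/\sqrt{n_0}$, whose root mean square is at most $(R_P+e_P)/\sqrt{n_0}$. Lemma 3 then shows that the seed parameter $\theta_0$ satisfies
$$\mathbb E\|\theta_0-\theta_P\|_\Gamma^2\le C(R_P^2/n_0+e_P^2). \tag{7}$$
This also holds when $n_0=1$ and $\theta_0=0$.

*(b) Distillation.* We claim that the final density parameter satisfies
$$\mathbb E\,G(\theta)\le C\big(e_P^2+R_P^2/n_1+R_P^2/(r^2n_0)\big). \tag{8}$$
For $r\le2$, this follows from (7) and $G(\theta_0)\le e_P^2+\|\theta_0-\theta_P\|_\Gamma^2$. For $r\ge3$, Lemma 2 shows that $\hat g$ is unbiased for the $\Gamma$-gradient of $G$. Since $\Gamma\succeq I/n_0$, its variance in the $\Gamma$-norm is at most $(4n_0/m)G$. Apply Lemma 4 and (7), with $v/q\le4n_0/n_1\le4$ and $q^{-2}\le9r^{-2}+n_1^{-2}$.

*(c) Readout.* Given $\theta$, the labels $H^+$ are i.i.d. with mean squared error at most $256L^2G(\theta)/b^2$. Lemma 3 and the triangle inequality give
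$$\operatorname{err}(\hat H)\le2e_H+R_H/\sqrt{n_1}+(16L/b)\sqrt{\mathbb E\,G(\theta)} ,$$
and (8) yields (5). Distillation visits $mq\le2n_1$ geometries at expected cost $2b$ each, and readout costs $(b+1)n_1$. □

*Proof of the upper bound in Theorem 1.* It suffices to reach error $\varepsilon/2$ at the stated expected cost. Indeed, the cost depends only on the variables $J$, which can be drawn in advance. Conditioning on a cost of at most twice its mean at most doubles the mean squared error. Take $n_1=\lceil16n\rceil$ and $S=\ell\sqrt\kappa$. There are three strategies.

1. At $n_1$ geometries, run $C\ell$ epochs of length $\lceil8\sqrt\kappa\rceil$ with $\lambda=0$, and fit the resulting Fock matrices. Since $LR_P/\varepsilon=\zeta\sqrt n$, each is within $\varepsilon/4$ of $H^\star$. The cost is $CnS$, in one round.
2. Use Algorithm 1 with $n_0=1$ and $b=\lceil C(\zeta+\zeta\sqrt n/r)\rceil$. Together with the first strategy, this settles $r=1$ and $\kappa=\infty$.
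3. For $r\ge2$ and finite $\kappa$, let $x=n(\zeta/(rS))^{2/3}$. If $x\le1$, then $\zeta\sqrt n/r\le(\zeta/r)^{2/3}S^{1/3}$. If $x\ge n$, then $S\le\zeta$. In both cases the first two strategies suffice. Otherwise take $n_0=\lceil x\rceil$ and $b=\lceil C(\zeta+\zeta\sqrt{n/n_0}/r)\rceil$. The cost is at most $C(nb+n_0S)\le Cn\big(1+\zeta+(\zeta/r)^{2/3}S^{1/3}\big)$. □

*Proof of Proposition 1.* (i) The hypotheses make $P^\star$ the minimizer of $\tilde E$ on $\mathcal D$. Since $\nabla\tilde E(P)=F(P)+WP+PW-W$, both parts of Lemma 1 give
$$\|F(P)-H^\star\|\le\Big(\sqrt{2L}+2w\sqrt{2/\tilde\delta}\Big)\big(\tilde E(P)-\tilde E(P^\star)\big)^{1/2}.$$
Use this in the last step of Lemma 2. The rest of the proof is unchanged.

(ii) In round $i$, predict the exponentially weighted mean $Q_i$ of $\mathcal F_P$ at one fresh geometry. Use learning rate $\Delta_P^{-2}$ and losses $\langle\hat g_i,f(M_i)\rangle$, where $\hat g_i=Q_i-P_i^+$. Hoeffding's lemma gives the usual regret bound (Cesa-Bianchi & Lugosi, 2006, Chapter 2): for every $f\in\mathcal F_P$,
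$$\sum_i\langle\hat g_i,Q_i-f(M_i)\rangle\le R_P^2+\tfrac18\sum_i\|\hat g_i\|^2 .$$
By Lemma 2, convexity, and (6), the averaged predictor satisfies $\mathbb E\,g_M\le e_P^2+2R_P^2/n_1$. Generate $n_1$ labels $H^+$ from it in one more round. The same argument for the loss $\frac12\|H-H^+\|^2$ gives $\mathbb E\|\hat H-H^+\|^2\le2\,\mathbb E\|f-H^+\|^2+4R_H^2/n_1$ for every $f\in\mathcal F_H$. Conclude with Lemma 2 and the triangle inequality. □

### C.3 STAGED CHAINS

The lower bound rests on the following statement.

**Proposition 2** (Hard families)**.** *There is an absolute $c_0\in(0,1]$ with the following property. Let $n',m,q,k,K$ be positive integers such that*

*(a) $m$ divides $n'$, $n'\le n/144$, and $2k\le K\le c_0\sqrt\kappa$;*

*(b) $kq\sqrt m\le c_0\sqrt n\,\min\{\zeta,K\}$;*

*(c) $r\le q$ or $m=n'$;*

*(d) $r=1$ or $mK\ge n'k$.*

*Then $N(\varepsilon,r)>n'k/6$.*

We take $n'$ equally likely geometries in $m$ groups of equal size. In this subsection $\rho>0$ is a free scale, and $|\cdot|$ is the Euclidean norm.

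**The hidden space.** Each group has orthonormal vectors $f_1,\dots,f_K,u_1,\dots,u_q$. Each geometry $M$ in it has orthonormal vectors $o_0,\dots,o_q$ and $e_{i,l}$, for $i\le q$ and $l\le k$. Their span $V_M$ contains the $u_i$, through
$$u_i=\frac1{\sqrt2}\Big(o_i+\frac1{\sqrt k}\sum_{l=1}^ke_{i,l}\Big).$$
The complements of $\operatorname{span}\{u_i\}$ in the spaces $V_M$ are orthogonal to one another and to the $f_l$. Different groups are orthogonal. Let $V$ be the span of all these vectors. For a group, put
$$w=q^{-1/2}\sum_iu_i,\qquad y^\star=\rho w+\sum_{l=1}^Ky^\star_lf_l,\qquad y_l^\star=\rho(2K+1-l)K^{-3/2}.$$
Then $|y^\star|^2\le5\rho^2$.

**Private links.** Stage $i$ of geometry $M$ consists of the vectors
$$a_{i,1}=k^{-1/2}o_{i-1}-e_{i,1},\qquad a_{i,l}=e_{i,l-1}-e_{i,l}\quad(2\le l\le k).$$
Their inner products are as follows.

- Different stages are orthogonal. Within a stage the Gram matrix is tridiagonal, with diagonal $(1+1/k,2,\dots,2)$ and off-diagonal entries $-1$.
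- The only nonzero products with the $u$'s are $\langle a_{i,1},u_i\rangle=-(2k)^{-1/2}$ and, for $i<q$, $\langle a_{i+1,1},u_i\rangle=(2k)^{-1/2}$.

Let $\alpha=\rho/\sqrt{2kq}$ and $\tau=\alpha/(4kq)$. The residuals of these links are
$$s_{i,l}(y)=\langle a_{i,l},y-y^\star\rangle-\tau=\langle a_{i,l},y\rangle-\tau+\alpha\,\mathbf 1[(i,l)=(1,1)].$$
All of them are negative at $y^\star$. We write $s_+$ for the vector of their positive parts.

**Lemma 5** (A certificate of violation)**.** *Let $\bar a=\sum_{i,l}\lambda_la_{i,l}$ with $\lambda_l=1+(l-1)/k$. Then $\bar a$ is orthogonal to every $a_{i,l}$ with $l<k$ and to every $u_i$ with $i<q$. If $|\langle\bar a,y\rangle|\le\tau$, then $|s(y)_+|\ge\omega:=\rho/(12kq)$.*

*Proof.* For $l=1<k$ the product is $(1+1/k)\lambda_1-\lambda_2=0$. For $1<l<k$ it is $2\lambda_l-\lambda_{l-1}-\lambda_{l+1}=0$. For $i<q$, the two contributions to $\langle\bar a,u_i\rangle$ cancel. Since $0<\lambda_l\le2$,
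$$2\sqrt{kq}\,|s(y)_+|\ge\sum_{i,l}\lambda_ls_{i,l}(y)\ge-\tau-2kq\tau+\alpha\ge\alpha/4 .$$
Finally, $\alpha/(8\sqrt{kq})\ge\omega$. □

**Common links.** A second chain makes $y^\star$ the exact solution in the presence of a gap. Set
$$d_1=-f_1,\qquad d_l=f_{l-1}-f_l\quad(2\le l\le K),\qquad d_{K+1}=f_K-w/(10\sqrt K).$$
Let $\pi_{K+1}=10\rho\sqrt K$ and $\pi_l=\pi_{l+1}+y_l^\star$. Then $0<\pi_l\le12\rho\sqrt K$ and $\sum_l\pi_ld_l=-y^\star$. With $\eta=1/(30K^2)$, define
$$p_l(y)=\langle d_l,y-y^\star\rangle+\eta\pi_l .$$
The gradient of $\frac12|p(y)_+|^2$ at $y^\star$ is $-\eta y^\star$. We have $\eta\pi_l\le0.4\rho K^{-3/2}$, while $\langle d_l,y^\star\rangle=\rho K^{-3/2}$ for $2\le l\le K$ and $\langle d_{K+1},y^\star\rangle\ge0.9\rho K^{-1/2}$. Hence, for $|y|\le4\rho$,
$$p_l(y)\le\langle d_l,y\rangle-0.6\rho K^{-3/2}\quad(2\le l\le K),\qquad p_{K+1}(y)\le\langle f_K,y\rangle-0.1\rho K^{-1/2}. \tag{9}$$

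**The hidden bit.** Let $U:V\to\mathbb R^D$ be a uniformly random isometry, and let the $\xi_M\in\{0,1\}$ be independent fair bits. For $(x,t)\in\mathbb R^D\times\mathbb R$, write $y=U^\top x$ and $z=(s(y)_+,t)$. With $\psi(z)=(1-|z|^2)_+^3$, define
$$\varphi_M(x,t)=\tfrac12|p(y)_+|^2+\tfrac12|z|^2+\xi_M\,\frac{\omega t}{10}\,\psi(z/\omega).$$
The last term and its gradient vanish whenever $|s(y)_+|\ge\omega$.

We check that $\varphi_M$ is convex with 12-Lipschitz gradient. Since $|\nabla\psi|\le2$ and $\|\nabla^2\psi\|_2\le6$, the last two terms form a function of $z$ with Hessian between $0$ and $2I$. It is even in each coordinate other than $t$, so it is nondecreasing in those coordinates where they are nonnegative, with derivative zero at the origin. Composing with the positive part therefore preserves convexity and the 2-Lipschitz gradient. Both families of links have Gram matrices of norm at most 4, which gives the constant $4+2\cdot4$. Moreover,
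$$\nabla\varphi_M(Uy^\star,0)=(-\eta Uy^\star,\ \xi_M\omega/10). \tag{10}$$

**Large queries.** We make distant queries uninformative. Let $\varrho=|(x,t)|$. At $(Uy^\star,0)$ we have $|\varphi_M|\le\rho^2$ and $|\nabla\varphi_M|\le\rho$. Smoothness then gives $|\varphi_M|\le C(\rho^2+\varrho^2)$ and $|\nabla\varphi_M|\le C(\rho+\varrho)$. For a large absolute $C_1$, the function $\sigma=C_1(\varrho^2-10\rho^2)$ satisfies $\sigma\le\varphi_M-\rho^2$ for $\varrho\le3\rho$ and $\sigma\ge\varphi_M+\rho^2$ for $\varrho\ge4\rho$. Fix a smooth convex $\chi$ with $\chi(u)=\max\{u,0\}$ for $|u|\ge1$, and set
$$\tilde\varphi_M=\sigma+\rho^2\chi\big((\varphi_M-\sigma)/\rho^2\big).$$
This is a convex nondecreasing function of the pair $(\varphi_M,\sigma)$, so it is convex. It equals $\varphi_M$ for $\varrho\le3\rho$ and $\sigma$ for $\varrho\ge4\rho$. Its gradient is $\chi'\nabla\varphi_M+(1-\chi')\nabla\sigma$. The weight $\chi'$ varies only for $\varrho\le4\rho$, where it is $C/\rho$-Lipschitz and both gradients are at most $C\rho$. Thus $\nabla\tilde\varphi_M$ is $C_2$-Lipschitz for an absolute $C_2$.

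### C.4 REALIZATION AS AN SCF PROBLEM

Set $L'=L/C_2$ and $\rho=720kq\varepsilon/L'$, so that $L'\omega/10=6\varepsilon$. Take $n_{\rm occ}=\lceil10\rho^2\rceil$ and the orbital space $\mathbb R^{D+2}\otimes\mathbb R^{n_{\rm occ}}$. The first factor consists of $\mathbb R^D$ and two further orthonormal vectors $|0\rangle$ and $|*\rangle$. Define
$$P_0=|0\rangle\langle0|\otimes I,\qquad X(x)=\frac{(|x\rangle\langle0|+|0\rangle\langle x|)\otimes I}{\sqrt{2n_{\rm occ}}},\qquad T=\frac{|*\rangle\langle*|\otimes I}{\sqrt{n_{\rm occ}}}.$$
The map $(x,t)\mapsto X(x)+tT$ is an isometry. Let $P\mapsto(x(P),t(P))$ be its adjoint. Choose $\vartheta\in[0,\pi/4]$ with $\sin2\vartheta=|y^\star|\sqrt{2/n_{\rm occ}}$, and set
$$H_0=-L'\eta\cos(2\vartheta)\,P_0,\qquad E_M(P)=\langle H_0,P\rangle+L'\tilde\varphi_M(x(P),t(P)).$$
This energy is convex with $L$-Lipschitz gradient. The model has one matrix parameter per group and one per geometry, with $\Psi_M\theta=(\theta_{{\rm group}(M)}+\theta_M)/\sqrt2$. None of $H_0,P_0,\Psi$ depends on $U$ or on the bits.

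**Lemma 6** (Admissibility)**.** *Under (a) and (b), the instance is admissible for every $U$ and all bits, and*
$$H^\star(M)=H_0-L'\eta X(Uy^\star)+6\varepsilon\,\xi_MT. \tag{11}$$

*Proof.* Let $v=Uy^\star/|y^\star|$ and $|\phi\rangle=\cos\vartheta|0\rangle+\sin\vartheta|v\rangle$, and put $P^\star=|\phi\rangle\langle\phi|\otimes I$. Then $x(P^\star)=Uy^\star$ and $t(P^\star)=0$. Since $|y^\star|<3\rho$, (10) shows that $F(P^\star)$ is the matrix in (11). On the span of $|0\rangle$ and $|v\rangle$, its first tensor factor is
$$-\frac{L'\eta}2\begin{pmatrix}2\cos2\vartheta&\sin2\vartheta\\ \sin2\vartheta&0\end{pmatrix}.$$
The vector $|\phi\rangle$ has eigenvalue $-L'\eta\cos^2\vartheta$, and all other eigenvalues are nonnegative. So $P^\star$ is the aufbau projector of $F(P^\star)$, and hence the ground state. The gap is at least $L'\eta/2=L'/(60K^2)$, which is at least $\delta$ by (a) if $c_0$ is small.

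The density is constant on each group, and $\|P^\star-P_0\|^2=2n_{\rm occ}\sin^2\vartheta\le2|y^\star|^2\le10\rho^2$. Store $P^\star-P_0$ and the middle term of (11) in the group parameters, and the last term of (11) in the geometry parameters. Then
$$\|\theta_P\|^2\le20m\rho^2\le Cc_0^2R_P^2,\qquad\|\theta_H\|^2\le2m\Big(\frac{72kq\varepsilon}K\Big)^2+72n'\varepsilon^2\le\big(Cc_0^2+\tfrac12\big)R_H^2 .$$
The first bound uses the $\zeta$ in (b), and the second uses the $K$. Both are as required for small $c_0$. □

### C.5 WHAT THE BUILDS REVEAL

*Proof of Proposition 2.* Consider an $r$-round procedure with at most $N\le n'k/6$ builds. To a build at $M$ in round $j$ we attach two numbers, both of which count the build itself.

- Its *index* $\mu$ is the number of builds at $M$ so far.
- Its *depth* $h$ is the number of builds in the group of $M$ during earlier rounds, plus the number so far in the current job.

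*(a) A truncated oracle.* We compare the real run with a simulated run that uses the same randomness. Builds with $h>K$ or $\varrho\ge4\rho$ receive the true answer. For every other build, we modify $\varphi_M$ before forming $\tilde\varphi_M$ and $E_M$:

- keep only the common links with $l\le h$;
- keep only the private links with $i\le j$ and $l\le\mu$;
- if $\mu\le k$, delete the term containing $\xi_M$.

A truncated answer depends on $U$ only through the images of the kept links. We stop each geometry after $N$ builds, which has no effect on the real run.

*(b) What a query can depend on.* Fix $(M,j,\mu,h)$ with $h\le K$. Let $x$ be the $x$-coordinate of the simulated query with these labels. Set $x=0$ if there is no such query or if it has $\varrho\ge4\rho$. Let $\mathcal W\subset V$ be the span of

1. all vectors of the other groups;
2. the links of stages $i\le j-1$ of the other geometries in this group;
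3. the links of $M$ with $i\le j$ and $l\le\mu-1$;
4. the vectors $f_1,\dots,f_{h-1}$.

Every answer from this group that is visible to the query has depth at most $h-1$. It is therefore truncated or independent of $U$, and uses only links in $\mathcal W$. Whether the query occurs can be decided from the same data, by simulating until an answer of another kind is needed. So $x$ is a function of $U|_{\mathcal W}$, the bits, and the procedure's randomness.

*(c) Orthogonality.* We claim that $\mathcal W$ is orthogonal to the dropped private links of $M$, to the $f_l$ with $l\ge h$, and, if $\mu\le k$, to $\bar a$.

This is immediate for the $f_l$. The other vectors lie in $V_M$, so only items 2 and 3 matter. The projections onto $V_M$ of the vectors in item 2 lie in $\operatorname{span}\{u_1,\dots,u_{j-1}\}$. A link with $l>\mu$ is orthogonal to all the $u_i$, and to item 3 because the Gram matrix is tridiagonal. A link of stage $i>j$ is orthogonal to item 3 and to $u_1,\dots,u_{j-1}$. For $\bar a$, Lemma 5 covers item 3 because $\mu-1<k$. By hypothesis (c), either item 2 is empty or $j-1<q$, and Lemma 5 applies again.

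*(d) The runs agree.* Let $a$ be one of these vectors. Given $U|_{\mathcal W}$, the vector $Ua$ is uniform on a sphere in a space of dimension at least $D-\dim V$. Hence
$$\mathbb E\langle a,U^\top x\rangle^2\le\frac{16\rho^2|a|^2}{D-\dim V}.$$
The number of labels and vectors does not depend on $D$. For large $D$, with probability at least $0.9$, all these inner products are therefore at most $\min\{\tau,\,0.1\rho K^{-3/2}\}$ in absolute value.

On this event every dropped private link has a nonpositive residual, since the link $(1,1)$ is never dropped. The same holds for the dropped common links by (9). If $\mu\le k$, the term containing $\xi_M$ vanishes with its gradient by Lemma 5. Thus every simulated answer is the true answer, and by induction the two runs coincide.

*(e) Most bits remain hidden.* Call $M$ *exposed* if some simulated build at $M$ has $\mu>k$ or $h>K$. Suppose the runs coincide. At most $N/k\le n'/6$ geometries receive more than $k$ builds. Any other exposed geometry lies in a group that received more than $K-k\ge K/2$ builds in earlier rounds. This is impossible if $r=1$. Otherwise, by hypothesis (d), there are at most $2N/K\le m/3$ such groups. So at least half of the geometries are unexposed, and a uniformly random $M$ is unexposed with probability at least $0.45$.

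If $M$ is unexposed, flipping $\xi_M$ leaves the whole simulated run unchanged. By (11), it moves $H^\star(M)$ by $6\varepsilon$. The simulated output is therefore at distance at least $3\varepsilon$ from $H^\star(M)$ with probability at least $0.225$. For the real output this probability is at least $0.125$, so its mean squared error is at least $9\varepsilon^2/8$. Some fixed choice of $U$ and the bits then has error greater than $\varepsilon$. □

### C.6 THE LOWER BOUND IN THEOREM 1

Let $n'$ be the largest power of two not exceeding $n/144$.

*The label bound.* On $n'$ geometries, take $H_0=-\delta P_0$ and the linear energies $E_M(P)=\langle H_0+6\varepsilon\xi_MT,P\rangle$. This family is admissible with $\theta_P=0$. A procedure that visits at most half of the geometries has mean squared error at least $9\varepsilon^2/4$, even if it receives converged labels. Hence $N(\varepsilon,r)\ge cn$.

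Let $\beta=b_r(\kappa)-1$. By the label bound, we may assume that $\beta$ exceeds a large absolute constant. If $\kappa=\infty$, replace it by a finite value large enough to leave $\beta$ unchanged, which only shrinks the admissible class. Set $K=\lfloor c_0\sqrt\kappa\rfloor$ and $k=\lfloor c_1\beta\rfloor$, where $c_1$ is small in terms of $c_0$. Since $\beta\le\sqrt\kappa$, we have $K\ge c_0\sqrt\kappa/2\ge2k$ and $k\ge c_1\beta/2$. It remains to choose $m$ and $q$ satisfying Proposition 2.

*Case $r=1$.* Take $m=q=1$. Condition (b) follows from $\beta\le\zeta\sqrt n$ and $\beta\le2K/c_0$.

*Case $r\ge2$ and $\zeta\ge\beta/2$.* Take $m=n'$ and $q=1$. Condition (b) follows from $k\le c_0\min\{\zeta,K\}$.

*Case $r\ge2$ and $\zeta<\beta/2$.* Here $\min\{\zeta,K\}\ge c_0\zeta/2$, and the definition of $b_r$ gives
$$\beta\le2\zeta\sqrt n/r,\qquad\beta\le2(\zeta/r)^{2/3}\kappa^{1/6}.$$
Take $q=r$, and let $m\ge1$ be the least power of two with $mK\ge n'k$. Then $m$ divides $n'$. If $m=1$, then $kq\le2c_1\zeta\sqrt n$. Otherwise $m\le2n'k/K\le nk/K$, and
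$$kq\sqrt m\le r\,k^{3/2}\sqrt{n/K}\le(2c_1)^{3/2}\sqrt{2/c_0}\;\zeta\sqrt n .$$
In both cases (b) holds for small $c_1$.

Conditions (a), (c), and (d) hold in all three cases. Therefore $N(\varepsilon,r)>n'k/6\ge c\,n\,b_r(\kappa)$. □

*Proof of Corollary 1.* For the upper bound, the first strategy in Appendix C.2 uses only $\|P^\star-P_0\|\le R_P$. The second follows from Theorem 2 with $r=1$, the comparator $\theta_P=0$, and $e_P\le R_P$.

For the lower bound, take $\beta=b_1(\kappa)-1$, with $k$ and $K$ as above, $m=n'$, and $q=1$. The $\zeta$ in condition (b) was used only to bound $\theta_P$. In its place we now have $\|P^\star-P_0\|\le\sqrt{10}\,\rho\le Cc_1\zeta\sqrt n\,\varepsilon/L\le R_P$. The rest of the proof of Proposition 2 applies for every $r$. □
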